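\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite, amsmath, amssymb, amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lint}{L^\circ}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\content}{\mathcal{C}}

\begin{document}

\title{The Logarithmic Decomposition under\\ Quantum Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logarithmic decomposition of Down and Mediano splits Shannon entropy into atoms indexed by sets of outcomes. An atom on $n$ outcomes has sign $(-1)^n$, and it shrinks when an outcome is added. Both laws survive conditioning on classical side information. We study what is left of them when the side information is a quantum system of dimension $d$. The decomposition still exists and is unique, but one qubit breaks both laws. For every fixed $d$ we find the exact order of the largest atom on $n$ outcomes: it is $1/(n\log n)$ for $d=1$, $1/\sqrt{n\log n}$ for $d=2$, and $n^{d-3}$ for $d\geq 3$. The largest atom therefore tends to zero exactly when $d\leq 2$, and stays bounded exactly when $d\leq 3$. For growing $d$ we find its size up to a factor polynomial in $n$; it reaches $2^{n-O(\log n)}$ at $d=\lfloor n/2\rfloor$. A weak form of the sign law remains: for fixed $d$ and large $n$, atoms of the largest order have sign $(-1)^{n+d+1}$.
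\end{abstract}

\section{Introduction}

Yeung's $I$-measure represents the entropies of a family of random variables as the measures of sets \cite{yeung}. Down and Mediano refined it to the \textbf{logarithmic decomposition}, a signed measure $\Lint$ with one atom for each set of two or more outcomes \cite{dm1,dm2}. Two laws distinguish these atoms from the regions of an ordinary information diagram. By the \textbf{sign law}, an atom on $n$ outcomes has sign $(-1)^n$. By the \textbf{magnitude law}, adding an outcome to an atom lowers its absolute value. The sign law has since been used to study purely synergistic systems \cite{dm3}, and Li has carried the measure to general probability spaces by means of Poisson processes \cite{li}.

How far do the two laws extend? The measure can be built for entropy conditioned on any finite-dimensional side information, and both laws persist if that information is classical. Do they persist for an observer with a quantum memory? If not, does a small memory at least keep the atoms small?

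We answer these questions by estimating $M(n,d)$, the largest absolute value of an atom on $n$ outcomes given a memory of dimension $d$. For fixed $d$ and $n\to\infty$ we prove that
\begin{equation}\label{eq:orders}
M(n,d)=\begin{cases}
\Theta\big(1/(n\log n)\big) & d=1,\\
\Theta\big(1/\sqrt{n\log n}\big) & d=2,\\
\Theta\big(n^{d-3}\big) & d\geq 3.
\end{cases}
\end{equation}
The first line is the classical case. The upper bounds cover all outcome distributions and all mixed memory states. We also obtain the exact exponential rate of $M(n,d)$ when $d$ is proportional to $n$, and we show that a qubit together with a classical register can produce any pattern of signs on the atoms with three or more outcomes.

The closest earlier work concerns higher differences of functions of positive matrices. In that language, a classical atom is an $n$-th difference of $x\log x$, and the sign law is an instance of Popoviciu's inequality \cite{ns}. Differences of every order have a fixed sign for the determinant \cite{bs,ns} and for certain of its inverse powers \cite{ss,ns}. For $\Tr A\log A$, second differences have a fixed sign \cite{nic}, but we know of no previous estimate of the extremal size of the higher differences. Fanizza has recently shown that classical entropy inequalities can fail for unentangled quantum states \cite{fan}. Our question concerns a different family of inequalities, and asks how their failure scales with the dimension.

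Our main tool expands a quantum atom into $d$ layers of alternating sign. It combines two known positivity arguments: the Gaussian integral for $1/\det$, used as in Scott and Sokal \cite{ss}, and the Cauchy--Binet formula. A packing argument then controls the top layer. The matching examples are a lattice of qubit states for $d=2$, and random pure states for $d\geq3$, which we evaluate with Page's formula \cite{page,fk}.

\section{Conditioning of the signed measure}

Logarithms are natural. We write $t+A$ for $tI+A$, and $c,C$ for positive absolute constants whose values may change from line to line.

\begin{definition}
An \textbf{ensemble} of dimension $d$ on a finite outcome space $\Omega$ is a family $(A_\omega)_{\omega\in\Omega}$ of positive semidefinite complex $d\times d$ matrices with $\sum_\omega\Tr A_\omega=1$. The outcome $\omega$ has probability $p_\omega=\Tr A_\omega$ and leaves the memory $Q$ in the state $A_\omega/p_\omega$. For $S\subseteq\Omega$ put
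\begin{equation}
A_S=\sum_{\omega\in S}A_\omega,\qquad F(S)=\Tr A_S\log A_S,\qquad \rho=A_\Omega .
\end{equation}
\end{definition}

If a random variable $X$ partitions $\Omega$ into events $E_1,\ldots,E_r$, its conditional von Neumann entropy is
\begin{equation}\label{eq:cond}
H(X|Q)=F(\Omega)-\sum_{j=1}^r F(E_j).
\end{equation}
As in \cite{dm1}, an \textbf{atom} is a set $S\subseteq\Omega$ with $|S|\geq2$, and the \textbf{content} $\content(X)$ consists of the atoms on which $X$ is not constant. We call $|S|$ the \textbf{degree} of the atom.

\begin{definition}
The \textbf{total loss} of a set $S$ is $L(S)=F(S)-\sum_{\omega\in S}F(\{\omega\})$. The \textbf{interior loss} of an atom $S$ is
\begin{equation}\label{eq:atom}
\Lint(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}L(T)=\sum_{T\subseteq S}(-1)^{|S|-|T|}F(T).
\end{equation}
For $S=\{1,\ldots,n\}$ we also write $\Lint(A_1,\ldots,A_n)$, and we use the same formula when the total trace is not $1$.
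\end{definition}

At $d=1$ this is the measure of \cite{dm1}. In higher dimensions the definition is forced.

\begin{proposition}
The interior loss is the unique signed measure on the atoms which gives $\content(X)$ the measure $H(X|Q)$ for every random variable $X$ on $\Omega$.
\end{proposition}

\begin{proof}
M\"obius inversion shows that the atoms inside a set $E$ have total measure $L(E)$. Hence $\content(X)$ has measure $L(\Omega)-\sum_jL(E_j)$, which equals \eqref{eq:cond}. Conversely, let $X$ merge the outcomes in $E$ and separate all others. Any measure with the stated property gives the atoms inside $E$ the total $H(\Omega|Q)-H(X|Q)=L(E)$, and inversion returns \eqref{eq:atom}.
\end{proof}

\begin{remark}\label{rem:basic}
Three properties can be read from \eqref{eq:atom}. The interior loss is homogeneous of degree one in $(A_1,\ldots,A_n)$, it is additive over direct sums of families, and it vanishes if some $A_i=0$. A classical memory corresponds to diagonal matrices, so each of its atoms is a sum of atoms of dimension one. The sign and magnitude laws, as weak inequalities, therefore hold for every classical memory.

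The standard bounds on the entropy of a mixture \cite[Sec.~11.3]{nc} give $0\leq L(S)\leq\log|S|$ for nonempty $S$ in any ensemble. Thus atoms of degree two are never negative, and an atom of degree $n$ satisfies
\begin{equation}\label{eq:trivial}
|\Lint(S)|\leq 2^{n-1}\log n .
\end{equation}
\end{remark}

\section{Construction of atoms of either sign}

Three outcomes and one qubit are enough to break both laws.

\begin{example}\label{ex:trine}
Take the trine states, familiar from \cite{pw}: let $A_i=\frac13u_iu_i^*$, where $u_1,u_2,u_3$ are real unit vectors in the plane at mutual angles $2\pi/3$. A sum of two of these matrices has eigenvalues $\frac12$ and $\frac16$, and the sum of all three is $I/2$. Hence
\begin{equation}
\Lint(A_1,A_2)=\tfrac12\log3-\tfrac23\log2\approx0.087,\qquad
\Lint(A_1,A_2,A_3)=\tfrac12\log\tfrac43\approx0.144 .
\end{equation}
The atom of degree three is positive, and it is larger than each of its edges.
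\end{example}

Random states provide examples in higher degrees. The following ensemble arises by drawing a uniformly random pure state on $\C^n\otimes\C^d$ and measuring the first factor. Its mean atom has a closed form, whose sign changes each time the dimension grows by one, up to $d=n-2$.

\begin{theorem}[Mean atom of a random ensemble]\label{thm:random}
Let $n\geq3$ and $d\geq1$. Let $g_1,\ldots,g_n$ be independent standard complex Gaussian vectors in $\C^d$, and put $A_i=g_ig_i^*/\sum_l|g_l|^2$. Then
\begin{equation}\label{eq:random}
\E\,\Lint(A_1,\ldots,A_n)=\frac{(-1)^{n+d+1}}{d\,n(n-1)}\binom{n-3}{d-1}.
\end{equation}
\end{theorem}

By taking direct sums, we can prescribe all atoms of degree at least three at once, up to a common scale.

\begin{corollary}[Every sign pattern occurs]\label{cor:patterns}
Fix a strictly positive distribution $(p_\omega)$ on $\Omega$, and a real number $b_S$ for each atom of degree at least three. There are $\varepsilon>0$ and an ensemble with this outcome distribution such that $\Lint(S)=\varepsilon b_S$ whenever $|S|\geq3$. The ensemble is a direct sum of blocks of dimension at most two, so the memory needs only a classical register and one qubit.
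\end{corollary}

\section{Magnitudes of atoms}

Corollary \ref{cor:patterns} gives no control of the scale $\varepsilon$. We now show that the scale of the atoms is governed by the dimension.

\begin{definition}
Let $M(n,d)$ be the maximum of $|\Lint(A_1,\ldots,A_n)|$ over ensembles of dimension $d$ on $n$ outcomes. For $n\geq2$, let $\ell_n=|\Lint(\frac1n,\ldots,\frac1n)|$ be the magnitude of the uniform classical atom.
\end{definition}

Padding with zeros shows that $M(n,d)$ is nondecreasing in $d$. By remark \ref{rem:basic}, it also bounds the atoms of degree $n$ in a larger outcome space, and the bound is unchanged if a classical register of any finite size is added to the memory.

\subsection{An alternating expansion}

The sum \eqref{eq:atom} has $2^n$ terms. In dimension $d$ it can be replaced by a sum over the sets of fewer than $d$ outcomes, in which each term has a known sign and a bound of classical size.

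\begin{theorem}[Alternating expansion]\label{thm:expansion}
Let $n\geq d+1$, and let $A_1,\ldots,A_n$ be positive semidefinite $d\times d$ matrices with sum $\rho$. There are numbers $W(S)$, given explicitly in \eqref{eq:W}, such that
\begin{equation}\label{eq:expansion}
\Lint(A_1,\ldots,A_n)=\sum_{\substack{S\subseteq\{1,\ldots,n\}\\ |S|\leq d-1}}(-1)^{n-|S|}\,W(S)
\end{equation}
and
\begin{equation}\label{eq:Wbound}
0\leq W(S)\leq(d-|S|)\,\ell_{n-|S|}\Tr\rho .
\end{equation}
Moreover, $\ell_n\sim1/(n\log n)$ as $n\to\infty$.
\end{theorem}

For $d=1$ only the empty set appears, and we recover the sign law. For $d\geq2$, summing \eqref{eq:Wbound} over the top layer $|S|=d-1$ loses a power of $n$. The reason is that the terms of this layer are tied to mutually exclusive events, so they cannot all be large together.

\begin{lemma}[Packing bound]\label{lem:packing}
For an ensemble of dimension $d\geq3$ on $n\geq d+1$ outcomes,
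\begin{equation}
\sum_{|S|=d-1}W(S)\leq\frac{4d}{n^2}\binom{n}{d-1}.
\end{equation}
For $d=2$ and $n\geq4$, the same sum is at most $C/\sqrt{n\log n}$.
\end{lemma}

\subsection{The largest atoms}

For each fixed $d\geq3$, the mean in \eqref{eq:random} matches the packing bound up to a constant factor. For a qubit the mean has order only $1/n$, and we need a different example. We give about $\sqrt{n\log n}$ outcomes a large weight and place their states on a lattice, while all remaining outcomes share a single state.

\begin{lemma}[A lattice of qubit states]\label{lem:lattice}
For all sufficiently large $n$ there is an ensemble of $n$ pure qubit states with $(-1)^{n+1}\Lint(A_1,\ldots,A_n)\geq c/\sqrt{n\log n}$.
\end{lemma}

These bounds combine to give our main result, which contains \eqref{eq:orders}.

\begin{theorem}\label{thm:main}
The largest atom satisfies the following estimates.
\begin{enumerate}
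\item $M(n,1)=\ell_n\sim1/(n\log n)$ as $n\to\infty$.
\item $M(n,2)=\Theta(1/\sqrt{n\log n})$ as $n\to\infty$.
\item For $3\leq d\leq n/2$,
\begin{equation}\label{eq:main}
\frac{1}{8d\,n^2}\binom{n}{d-1}\;\leq\;M(n,d)\;\leq\;\frac{Cd^3}{n^2}\binom{n}{d-1}.
\end{equation}
\item For $n\geq3$ and $d\geq\lfloor n/2\rfloor$, we have $c\,2^nn^{-7/2}\leq M(n,d)\leq2^{n-1}\log n$.
\end{enumerate}
In particular, for each $\alpha>0$ the quantity $\frac1n\log M(n,\lceil\alpha n\rceil)$ converges to the binary entropy of $\min(\alpha,\frac12)$.
\end{theorem}

Dimension three is the critical case, in which the largest atom neither vanishes nor diverges. In every fixed dimension only the top layer of \eqref{eq:expansion} can reach the extremal order, so that layer decides the sign of the largest atoms.

\begin{corollary}[Large atoms have a fixed sign]\label{cor:sign}
Fix $d\geq2$. In dimension $d$, an atom of degree $n$ and sign $(-1)^{n+d}$ has magnitude $O_d(n^{d-3}/\log n)$, which is $o(M(n,d))$ as $n\to\infty$.
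\end{corollary}

\subsection{Memories of large dimension}

The last part of theorem \ref{thm:main} leaves a polynomial gap. We can close it, up to logarithms, among ensembles whose average state $\rho$ has operator norm $\|\rho\|=O(1/d)$.

\begin{proposition}\label{prop:flat}
Every ensemble on $n\geq3$ outcomes, of any dimension $d$, satisfies
\begin{equation}
|\Lint(A_1,\ldots,A_n)|\leq C\,d\|\rho\|\;2^nn^{-7/2}\log^3n .
\end{equation}
For all sufficiently large $n$ there is an ensemble with $d\|\rho\|\leq C$ and $|\Lint(A_1,\ldots,A_n)|\geq c\,2^nn^{-7/2}$.
\end{proposition}

\section{Conclusion}

The logarithmic decomposition extends uniquely to entropy conditioned on a quantum memory, but its sign and magnitude laws do not. We measured this failure exactly, up to constant factors, in every fixed dimension. Atoms of high degree must still vanish for a qubit, can keep a constant size for a qutrit, and can grow without bound from dimension four onwards. Since a classical register does not raise the bounds, an atom of degree $n$ and magnitude greater than $M(n,d)$ certifies that the memory states cannot be simultaneously split into blocks of dimension at most $d$.

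Two polynomial factors remain undetermined. The sides of \eqref{eq:main} differ by a factor of order $d^4$, which matters when $d$ grows with $n$. We also do not know whether the exponent $7/2$ in proposition \ref{prop:flat} remains correct without a restriction on $\rho$.

\clearpage
\appendices
\section*{Proofs for results}

We write $\delta\phi(k)=\phi(k+1)-\phi(k)$ for the forward difference of a sequence. A standard complex Gaussian vector in $\C^d$ has density $e^{-|g|^2}$ with respect to $dg$, which denotes Lebesgue measure divided by $\pi^d$.

\subsection*{Proof of theorem \ref{thm:random}}

\begin{proof}
Let $G_k$ be the $d\times k$ matrix with columns $g_1,\ldots,g_k$, and put $R_k=\Tr G_kG_k^*$. Write $a=\min(k,d)$, $b=\max(k,d)$ and $\eta_j=1+\frac12+\cdots+\frac1j$. Page's formula, conjectured in \cite{page} and proved in \cite{fk}, states that the mean von Neumann entropy of $G_kG_k^*/R_k$ is
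\[
\eta_{kd}-\eta_b-\frac{a-1}{2b}.
\]
The variable $R_k$ is independent of $G_k/\sqrt{R_k}$ and has the Gamma distribution of shape $kd$. Thus $\E R_k=kd$ and $\E R_k\log R_k=kd(\eta_{kd}-\gamma)$, where $\gamma$ is Euler's constant. It follows that
\[
\phi(k):=\E\Tr\,G_kG_k^*\log(G_kG_k^*)=kd(\eta_b-\gamma)+\frac{a(a-1)}2 ,
\]
and this also gives the correct value $\phi(0)=0$.

The first difference $\delta\phi(k)$ equals $d(\eta_d-\gamma)+k$ for $k<d$, and $d(\eta_k-\gamma)+d$ for $k\geq d$. With $f(j)=\min(j,d)$, we therefore have $\delta^2\phi(k)=f(k+1)/(k+1)$ for all $k\geq0$. Using $\frac1{k+1}\binom{n-2}{k}=\frac1{n-1}\binom{n-1}{k+1}$ and $f(0)=0$, we obtain
\[
\E\,\Lint(g_1g_1^*,\ldots,g_ng_n^*)=\delta^n\phi(0)
=\sum_{k=0}^{n-2}(-1)^{n-k}\binom{n-2}{k}\frac{f(k+1)}{k+1}
=\frac{\delta^{n-1}f(0)}{n-1}.
\]
Now $\delta^2f(j)$ is $-1$ at $j=d-1$ and zero elsewhere, so $\delta^{n-1}f(0)=(-1)^{n+d+1}\binom{n-3}{d-1}$.

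By homogeneity, $\Lint(g_1g_1^*,\ldots,g_ng_n^*)=R_n\Lint(A_1,\ldots,A_n)$. The two factors on the right are independent, so dividing by $\E R_n=nd$ gives \eqref{eq:random}.
\end{proof}

\subsection*{Proof of corollary \ref{cor:patterns}}

\begin{proof}
For every $n\geq3$, families of dimension at most two produce atoms of degree $n$ of both strict signs. For $n\geq4$ this follows from theorem \ref{thm:random} with $d=1$ and $d=2$. For $n=3$ we use $d=1$ and example \ref{ex:trine}.

Begin with the zero family, and visit the atoms of degree at least three in order of nonincreasing degree. At the atom $S$, adjoin as a direct summand a nonnegative multiple of one of the above families, indexed by $S$ and extended by zero to $\Omega$. Choose the family and the multiple so that $\Lint(S)$ becomes $b_S$. By remark \ref{rem:basic}, this changes only atoms contained in $S$, so it preserves all values set earlier.

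Finally, multiply the family by an $\varepsilon>0$ small enough that $\Tr A_\omega\leq p_\omega$ for all $\omega$. Supply the missing probability of each outcome by a one-dimensional summand which is zero at all other outcomes. These summands change no atom.
\end{proof}

\subsection*{Proof of theorem \ref{thm:expansion}}

\begin{proof}
\emph{The identity.} For $\lambda\geq0$ we have
\[
\lambda\log\lambda=\int_0^\infty\Big(\frac{\lambda}{1+t}-1+\frac{t}{t+\lambda}\Big)dt .
\]
Apply this to the eigenvalues of each $A_T$. Since $n\geq2$, the first two terms cancel in the alternating sum, leaving
\begin{equation}\label{eq:resolvent}
\Lint(A_1,\ldots,A_n)=\int_0^\infty\sum_T(-1)^{n-|T|}\;t\Tr(t+A_T)^{-1}\,dt .
\end{equation}
Let $e_k(A)$ be the $k$-th elementary symmetric function of the eigenvalues of $A$. Then $\det(t+A)=\sum_{k=0}^de_k(A)t^{d-k}$, and logarithmic differentiation gives
\begin{equation}\label{eq:ratio}
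t\Tr(t+A_T)^{-1}=\frac{\sum_{k=0}^{d-1}(d-k)\,e_k(A_T)\,t^{d-k}}{\det(t+A_T)} .
\end{equation}

We first expand the numerator. Write each $A_i$ as a sum of matrices $uu^*$, and give these vectors $u$ the label $i$. Let $V_k(S)\geq0$ be the sum of the Gram determinants of all $k$-element subfamilies whose set of labels is exactly $S$. Here $V_0(\varnothing)=1$, and $V_k(S)=0$ if $k<|S|$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
e_k(A_T)=\sum_{S\subseteq T}V_k(S).
\end{equation}
The numerator of \eqref{eq:ratio} is therefore $\sum_{S\subseteq T}c_S(t)$, where
\[
c_S(t)=\sum_{k=|S|}^{d-1}(d-k)V_k(S)\,t^{d-k}\geq0 .
\]
In particular, $c_S=0$ when $|S|\geq d$.

For the denominator we use the Gaussian integral
\[
\frac1{\det(t+A_T)}=\int_{\C^d}e^{-t|g|^2}\prod_{i\in T}e^{-g^*A_ig}\,dg .
\]
For fixed $S$ and $g$, we have $\sum_{T\supseteq S}(-1)^{n-|T|}\prod_{i\in T}e^{-g^*A_ig}=(-1)^{n-|S|}\Phi_S(g)$, where
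\[
\Phi_S(g)=\prod_{i\in S}e^{-g^*A_ig}\prod_{i\notin S}\big(1-e^{-g^*A_ig}\big)\geq0 .
\]
Define
\begin{equation}\label{eq:W}
Z_S(t)=c_S(t)\int_{\C^d}e^{-t|g|^2}\Phi_S(g)\,dg,\qquad W(S)=\int_0^\infty Z_S(t)\,dt .
\end{equation}
The integrand of \eqref{eq:resolvent} equals $\sum_{|S|\leq d-1}(-1)^{n-|S|}Z_S(t)$. This proves \eqref{eq:expansion} once each $W(S)$ is known to be finite, which follows from the next step.

\emph{The bound.} Fix $S$ with $|S|\leq d-1$, and let $N=n-|S|\geq2$. By \eqref{eq:CB} we have $V_k(S)\leq e_k(A_S)$, so $c_S(t)\leq(d-|S|)\det(t+A_S)$. Let $h$ be a standard complex Gaussian vector, and put $g=(t+A_S)^{-1/2}h$. Then
\[
Z_S(t)\leq(d-|S|)\,\E\prod_{i\notin S}\big(1-e^{-g^*A_ig}\big)\leq(d-|S|)\,\E\big(1-e^{-g^*\rho g/N}\big)^N .
\]
The second inequality uses the arithmetic--geometric mean inequality, the fact that $1-e^{-x}$ is concave and increasing, and $\sum_{i\notin S}A_i\preceq\rho$.

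The variable $g^*\rho g$ is a linear combination of independent unit exponential variables. Its coefficients are the eigenvalues of $\rho^{1/2}(t+A_S)^{-1}\rho^{1/2}\preceq\rho/t$. It is therefore stochastically dominated by $\xi/t$, where $\xi=h^*\rho h$.

Let $\theta_N$ be the maximum of $N$ independent unit exponential variables, independent of $\xi$, and put $Y_N=\xi/(N\theta_N)$. Since $\Pr[\theta_N\leq s]=(1-e^{-s})^N$, we have shown that
\begin{equation}\label{eq:tail}
Z_S(t)\leq(d-|S|)\Pr[Y_N\geq t].
\end{equation}
As $\E\xi=\Tr\rho$, integration gives $W(S)\leq(d-|S|)\,N^{-1}\E[\theta_N^{-1}]\Tr\rho$, which is finite for $N\geq2$. If $d=1$ and every $A_i$ equals $1/n$, all the inequalities in this step are equalities. Hence $\ell_n=n^{-1}\E[\theta_n^{-1}]$ for every $n\geq2$, and \eqref{eq:Wbound} follows.

\emph{The asymptotics.} We show that
\begin{equation}\label{eq:moments}
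\E[\theta_N^{-q}]\sim(\log N)^{-q}\qquad\text{for } q=1,2 .
\end{equation}
The distribution function shows that $\theta_N/\log N\to1$ in probability. Put $s_0=\frac12\log N$. By bounded convergence, the event $\theta_N>s_0$ contributes $(1+o(1))(\log N)^{-q}$ to the expectation. For $s\leq s_0$ and $N\geq3$ we have $\Pr[\theta_N\leq s]\leq s^3(1-N^{-1/2})^{N-3}$. Integrating by parts, the event $\theta_N\leq s_0$ contributes at most $3s_0^{3-q}(1-N^{-1/2})^{N-3}=o((\log N)^{-q})$. This proves \eqref{eq:moments}, and the case $q=1$ gives $\ell_n\sim1/(n\log n)$.
\end{proof}

\subsection*{Proof of lemma \ref{lem:packing}}

\begin{proof}
All sets $S$ in this proof have $d-1$ elements. Write $v_S=V_{d-1}(S)$, so that $c_S(t)=v_St$. By \eqref{eq:CB} and Maclaurin's inequality,
\begin{equation}\label{eq:volumes}
\sum_Sv_S\leq e_{d-1}(\rho)\leq d^{2-d}.
\end{equation}

Let $h$ be a standard complex Gaussian vector, and let $\tau_1,\ldots,\tau_n$ be unit exponential variables, all independent. Give the outcome $i$ the score $s_i=h^*A_ih/\tau_i$, and define
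\[
\pi_S=\Pr\Big[\max_{i\in S}s_i<\min_{i\notin S}s_i\Big].
\]
These events are disjoint for distinct sets of equal size, so $\sum_S\pi_S\leq1$.

Given $h$, the probability that $\{i:s_i\leq t\}=S$ is exactly $\Phi_S(h/\sqrt t)$. That event implies the one defining $\pi_S$, whatever the value of $t$. Substituting $g=h/\sqrt t$ in \eqref{eq:W}, we find
\begin{equation}\label{eq:disjoint}
Z_S(t)=v_S\,t^{1-d}\,\E\,\Phi_S(h/\sqrt t)\leq v_S\pi_S\,t^{1-d}.
\end{equation}

Suppose first that $d\geq3$. By \eqref{eq:tail} we also have $Z_S(t)\leq1$, so
\[
W(S)\leq\int_0^\infty\min\big(1,v_S\pi_St^{1-d}\big)\,dt=\frac{d-1}{d-2}\,(v_S\pi_S)^{1/(d-1)}\leq2(v_S\pi_S)^{1/(d-1)} .
\]
H\"older's inequality, with weights $\frac1{d-1}$, $\frac1{d-1}$ and $\frac{d-3}{d-1}$, gives
\[
\sum_SW(S)\leq2\Big(\sum_Sv_S\Big)^{1/(d-1)}\Big(\sum_S\pi_S\Big)^{1/(d-1)}\binom n{d-1}^{1-2/(d-1)} .
\]
By \eqref{eq:volumes}, the factor involving $v_S$ is at most $d^{1/(d-1)}/d\leq2/d$. Since $\binom n{d-1}\geq(n/d)^{d-1}$, the last factor is at most $(d/n)^2\binom n{d-1}$. This proves the first claim.

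Now let $d=2$ and $n\geq4$, and put $y=(\E Y_{n-1}^2)^{1/2}$. We have $\E\xi^2=1+\Tr\rho^2\leq2$, and $\E[\theta_{n-1}^{-2}]$ is finite, so \eqref{eq:moments} gives $y\leq C/(n\log n)$. By \eqref{eq:tail} and Markov's inequality, $Z_S(t)\leq\min(1,y^2/t^2)$. Taking the geometric mean of this bound and \eqref{eq:disjoint} yields
\[
W(S)\leq\sqrt{v_S\pi_S}\int_0^\infty t^{-1/2}\min(1,y/t)\,dt=4\sqrt{y\,v_S\pi_S}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:volumes} give $\sum_SW(S)\leq4\sqrt y$, as required.
\end{proof}

\subsection*{Proof of lemma \ref{lem:lattice}}

\begin{proof}
Put $r=\lceil(n\log n)^{1/4}\rceil$ and $m=r^2$, and take $n$ large enough that $m<n$. Let $z_1,\ldots,z_m$ be the complex numbers $(a+b\sqrt{-1})/r$ with integers $1\leq a,b\leq r$. Writing $g=(g_1,g_2)\in\C^2$, define matrices of rank one by
\[
g^*A_ig=\frac{|g_1+z_ig_2|^2}{m}\quad(i\leq m),\qquad g^*A_ig=\frac{|g_2|^2}{n}\quad(i>m).
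\]
For $i\leq m$ we have $1/m\leq\Tr A_i\leq3/m$, so the total trace is at most $4$. We will normalise at the end. Theorem \ref{thm:expansion} gives
\begin{equation}\label{eq:qubit}
(-1)^{n+1}\Lint(A_1,\ldots,A_n)=\sum_{i=1}^nW(\{i\})-W(\varnothing)\geq\sum_{i=1}^mW(\{i\})-8\ell_n .
\end{equation}
Since $c_{\{i\}}(t)=t\Tr A_i$, integrating first over $t$ in \eqref{eq:W} gives
\[
W(\{i\})=\Tr A_i\int_{\C^2}|g|^{-4}\,\Phi_{\{i\}}(g)\,dg .
\]

Fix $i\leq m$, and restrict this integral to the region
\[
4m^2\leq|g_2|^2\leq8m^2,\qquad|g_1+z_ig_2|^2\leq m,
\]
whose measure is $4m^3$. In this region $g^*A_ig\leq1$. For $l>m$ we have $g^*A_lg\geq4m^2/n\geq\log n$. For $l\leq m$ with $l\neq i$, the numbers $\zeta=r(z_l-z_i)$ are distinct nonzero Gaussian integers, and
\[
|g_1+z_lg_2|\geq\frac{|\zeta|}{r}\,|g_2|-r\geq2r|\zeta|-r\geq r|\zeta| .
\]
Hence $g^*A_lg\geq|\zeta|^2$. Together these estimates give
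\[
\Phi_{\{i\}}(g)\geq e^{-1}\Big(1-\frac1n\Big)^n\prod_{\zeta\neq0}\big(1-e^{-|\zeta|^2}\big)\geq c_0 ,
\]
where the product runs over all nonzero Gaussian integers. The absolute constant $c_0$ is positive because $\sum_\zeta e^{-|\zeta|^2}$ converges.

In the same region $|g_1|\leq r+\sqrt2\,|g_2|\leq2|g_2|$, so $|g|^2\leq40m^2$. Therefore
\[
W(\{i\})\geq\frac1m\cdot\frac{4m^3c_0}{(40m^2)^2}=\frac{c_0}{400m^2}.
\]
The right side of \eqref{eq:qubit} is thus at least $c_0/(400m)-8\ell_n$. As $m\sim\sqrt{n\log n}$ and $\ell_n\sim1/(n\log n)$, this is at least $c/\sqrt{n\log n}$ for large $n$. Normalising the total trace loses a factor of at most $4$.
\end{proof}

\subsection*{Proof of theorem \ref{thm:main}}

\begin{proof}
Part 1 is theorem \ref{thm:expansion} with $d=1$, the bound being attained by the uniform distribution. For part 2, the lower bound is lemma \ref{lem:lattice}. The upper bound follows from \eqref{eq:expansion}, lemma \ref{lem:packing} and $W(\varnothing)\leq2\ell_n$.

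Let $3\leq d\leq n/2$. Some ensemble has an atom at least as large in magnitude as the mean in \eqref{eq:random}. The lower bound in part 3 follows, since
\[
\binom{n-3}{d-1}\Big/\binom n{d-1}=\frac{(n-d+1)(n-d)(n-d-1)}{n(n-1)(n-2)}\geq\frac18 .
\]
For the upper bound, lemma \ref{lem:packing} handles the top layer of \eqref{eq:expansion}. In the other layers $n-|S|\geq n/2$, so \eqref{eq:Wbound} gives
\begin{equation}\label{eq:lower-layers}
\sum_{|S|\leq d-2}W(S)\leq\frac{Cd^2}{n\log n}\binom n{d-2}\leq\frac{2Cd^3}{n^2\log n}\binom n{d-1}.
\end{equation}
This estimate is also valid for $d=2$ and $n\geq4$. Adding the two contributions proves part 3.

For part 4, apply \eqref{eq:random} in dimension $\lfloor n/2\rfloor$. The binomial coefficient there is central, so it has order $2^n/\sqrt n$, and the denominator has order $n^3$. Monotonicity in $d$ gives the lower bound, and the upper bound is \eqref{eq:trivial}. The exponential rate follows from parts 3 and 4 by Stirling's formula.
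\end{proof}

\subsection*{Proof of corollary \ref{cor:sign}}

\begin{proof}
The terms of \eqref{eq:expansion} with $|S|=d-1$ carry the sign $(-1)^{n+d+1}$. For $n\geq2d$ we therefore have
\[
(-1)^{n+d}\Lint(A_1,\ldots,A_n)\leq\sum_{|S|\leq d-2}W(S)=O_d(n^{d-3}/\log n)
\]
by \eqref{eq:lower-layers}. This is $o(M(n,d))$ by parts 2 and 3 of theorem \ref{thm:main}.
\end{proof}

\subsection*{Proof of proposition \ref{prop:flat}}

\begin{proof}
Put $r=\|\rho\|$ and $D(t)=\sum_T(-1)^{n-|T|}\log\det(t+A_T)$. We bound $D$ in two ways, one for small $t$ and one for large $t$.

Adding $i\notin T$ to $T$ raises $\log\det(t+A_T)$ by $\log\det\big(I+A_i^{1/2}(t+A_T)^{-1}A_i^{1/2}\big)$. This increment is nonnegative and decreases as $T$ grows. The average $\phi(k)$ of $\log\det(t+A_T)$ over $|T|=k$ is therefore nondecreasing and concave. Summation by parts gives
\[
\sum_{k=0}^{n-2}(k+1)\,|\delta^2\phi(k)|\leq\phi(n)-\phi(0)\leq d\log(1+r/t).
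\]
We have $D(t)=\sum_{k=0}^{n-2}(-1)^{n-k}\binom{n-2}k\delta^2\phi(k)$, and $\binom{n-2}k=\frac{k+1}{n-1}\binom{n-1}{k+1}\leq C(k+1)2^nn^{-3/2}$. Hence
\begin{equation}\label{eq:small}
|D(t)|\leq C\,2^nn^{-3/2}\,d\log(1+r/t).
\end{equation}

For the second bound, write $t=r\sinh^2(u/2)$ with $u>0$. An eigenvalue $\lambda\in[0,r]$ of $A_T$ can be written as $r\sin^2(\vartheta/2)$, and then
\[
\log(t+\lambda)=\log\frac r4+u-2\sum_{k\geq1}\frac{e^{-ku}}k\cos k\vartheta .
\]
Here $\cos k\vartheta$ is a polynomial of degree $k$ in $\lambda$. The trace of such a polynomial in $A_T$ has degree at most $k$ in the indicators of $T$, so its alternating sum vanishes when $k<n$. The remaining terms give
\begin{equation}\label{eq:large}
|D(t)|\leq\frac{2^{n+1}d\,e^{-nu}}{n(1-e^{-u})}.
\end{equation}

These bounds show that $tD(t)\to0$ as $t\to0$ and as $t\to\infty$. The integrand of \eqref{eq:resolvent} is $tD'(t)$, so integration by parts gives $\Lint(A_1,\ldots,A_n)=-\int_0^\infty D(t)\,dt$. Split this integral at $u_0=2\log n/(n-1)$, which corresponds to $t=O(rn^{-2}\log^2n)$. By \eqref{eq:small}, the lower part has magnitude at most $Cdr\,2^nn^{-7/2}\log^3n$. For the upper part, use \eqref{eq:large} with $dt=\frac r2\sinh u\,du$ and $\sinh u\leq e^u(1-e^{-u})$. Its magnitude is at most
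\[
\frac{2^ndr}{n}\int_{u_0}^\infty e^{-(n-1)u}\,du=\frac{2^ndr}{n^3(n-1)} .
\]
This proves the first claim.

For the second, take the random ensemble of theorem \ref{thm:random} with $d=\lfloor n/2\rfloor$, so that $\rho=G_nG_n^*/R_n$. Standard concentration bounds \cite[Theorems 3.1.1 and 4.4.5]{ver}, applied to the real and imaginary parts, give $\|G_n\|^2\leq Cn$ and $R_n\geq nd/2$ outside an event of probability at most $Ce^{-cn}$. Outside that event, $d\|\rho\|$ is bounded by an absolute constant. By \eqref{eq:trivial}, the exceptional event contributes at most $Ce^{-cn}2^n\log n$ in magnitude to the mean in \eqref{eq:random}. That mean has magnitude of order $2^nn^{-7/2}$, so for large $n$ some ensemble outside the exceptional event has an atom of at least this order.
\end{proof}

\end{document}
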